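# A Dimension Count for Off-Policy Evaluation in Partially Observable Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Tennenholtz, Mannor and Shalit on off-policy evaluation in Partially Observable Markov Decision Processes (POMDPs). We place one step of the behavior policy and one step of the evaluation policy in a single square matrix. This matrix has more columns than there are hidden states, so it is singular. The linear dependence among its columns is a recursion whose solution is their formula. The proof uses no expansion over hidden trajectories and inverts no unobserved matrix. It also gives their theorem for Decoupled POMDPs, with one hypothesis removed.

## 1 Introduction

In Reinforcement Learning, off-policy evaluation (OPE) asks for the value of one policy when only the records of another are available. In a POMDP the recorded actions may have been chosen using a state that the records omit, so actions and rewards are confounded. Tennenholtz, Mannor and Shalit (2020) proved that the value is nevertheless determined by the records, provided certain observable matrices are invertible. Their formula is a sum of products of weight matrices.

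Their proof has three stages. It expands the reward distribution as a product of unobserved matrices. It then inverts further unobserved matrices to rewrite each factor in terms of two proxies of the state. Finally, it merges neighboring factors until the unobserved terms disappear.

We replace all three stages by one observation: **a table of probabilities that factors through the hidden state has rank at most the number of states, even when its columns come from different policies.** Section 2 fixes the model. Section 3 states the theorem, and Section 4 states its counterpart for Decoupled POMDPs. Section 5 compares the argument with earlier ones. The whole proof of the main theorem is in Appendices A.1 and A.2, and it uses only the law of total probability and the rank bound for a matrix product. A one-step example shows the idea.

**Medical Treatment:** Each patient is frail or robust. The physician sees which, but the records contain only two noisy tests, an earlier one and a current one. Split the treated patients into two groups by the earlier test. Suppose the current test is positive for 60% of the first group, 70% of the second, and 50% of all patients, so that $0.5=2(0.6)-0.7$. The positive rate is a nonconstant affine function of the fraction of frail patients, so those fractions obey the same relation. The recovery rates under treatment then obey it too. If the two groups recover at rates 50% and 40%, treating everyone gives the rate $2(0.5)-0.4=0.6$. The weight matrices of the theorem update coefficients such as $(2,-1)$ from one time step to the next.

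## 2 Preliminaries

### 2.1 Partially Observable Markov Decision Process

Let $\mathcal U,\mathcal Z,\mathcal A$ be finite sets of states, observations and actions. The state $u_0$ has a fixed initial distribution. At each time $i\ge0$:

1. an observation $z_i\sim Q(\cdot\mid u_i)$ is emitted;
2. an action $a_i$ is drawn from the policy and earns $r_i=r(u_i,a_i)$;
3. the state moves to $u_{i+1}\sim\mathcal P(\cdot\mid u_i,a_i)$.

Each draw uses fresh randomness. We write $\tau_i=(z_0,a_0,\dots,z_i,a_i)$ for an observable trajectory, with $\tau_{-1}$ empty, and $\mathcal T_i^o$ for the set of all such $\tau_i$.

There is also a preliminary observation $z_{-1}\in\mathcal Z$, drawn jointly with $u_0$ before the process starts. It may be an earlier observation or a second measurement of $u_0$. We use only that it is independent of $(z_0,r_0,z_1)$ given $(u_0,a_0)$ in the recorded data. The original proof needs this as well, in its Lemma 2.

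### 2.2 Policy Evaluation

The *behavior* policy draws $a_i\sim\pi_b^{(i)}(\cdot\mid u_i)$. The *evaluation* policy draws $a_i\sim\pi_e^{(i)}(\cdot\mid\tau_{i-1},z_i)$, so it may use the whole observable history. The resulting laws are $P^b$ and $P^e$.

For a horizon $L$ and a discount factor $\gamma$, the value of $\pi_e$ is $\sum_{t=0}^L\gamma^t\,\mathbb E^e[r_t]$. It therefore suffices to express each $P^e(r_t)$ through $\pi_e$ and the law under $P^b$ of the observations, actions and rewards.

### 2.3 Vector Notations

Inside a probability, a lower-case letter is a fixed value and a capital letter ranges over all values. A capital before the conditioning bar indexes rows, and a capital after it indexes columns. Thus $P^e(Z_i,\tau_{i-1})$ is a column vector, $P^b(r_i,z_i\mid a_i,Z_{i-1})$ is a row vector, and $P^b(Z_i\mid a_i,Z_{i-1})$ is a square matrix. We regard $Q$ as a matrix with one column per state.

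A subscript $(K,J)$ keeps the rows in $K$ and the columns in $J$, and a single subscript restricts a vector. Assuming that a conditional matrix is invertible includes assuming that it is defined, that is, that its conditioning events have positive probability.

## 3 Policy Evaluation for POMDPs

For $\tau_t\in\mathcal T_t^o$, the weights are

$$
\begin{aligned}
W_0&=P^b(Z_0\mid a_0,Z_{-1})^{-1}\,P^b(Z_0),\\
W_i&=P^b(Z_i\mid a_i,Z_{i-1})^{-1}\,P^b(Z_i,z_{i-1}\mid a_{i-1},Z_{i-2}),\qquad 1\le i\le t.
\end{aligned}
$$

Write $\pi_i=\pi_e^{(i)}(a_i\mid\tau_{i-1},z_i)$ and $\Pi_e(\tau_t)=\pi_0\pi_1\cdots\pi_t$.

**Theorem 1 (POMDP Evaluation; Tennenholtz, Mannor and Shalit).** *Suppose that $|\mathcal Z|\ge|\mathcal U|$ and that $P^b(Z_i\mid a_i,Z_{i-1})$ is invertible for every time $i$ and action $a_i$. Then*

$$
P^e(r_t)=\sum_{\tau_t\in\mathcal T_t^o}\Pi_e(\tau_t)\,P^b(r_t,z_t\mid a_t,Z_{t-1})\,W_tW_{t-1}\cdots W_0 .
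$$

*Proof.* See Appendices A.1 and A.2. ∎

The proof explains what the product means. Split the recorded episodes that take action $a_t$ at time $t$ into $|\mathcal Z|$ groups according to $z_{t-1}$. The vector $\Pi_e(\tau_t)W_t\cdots W_0$ lists the signed coefficients with which these groups reproduce step $t$ of the evaluation policy, as $(2,-1)$ did in the example. The bound $|\mathcal Z|\ge|\mathcal U|$ supplies a linear dependence, and invertibility lets us read its coefficients from the observations.

As Nair and Jiang (2021) point out, the two hypotheses together force $|\mathcal Z|=|\mathcal U|$. Our proof does not use this equality, and it carries over to their extension to larger observation spaces (Appendix A.4).

## 4 Decoupled POMDPs

The second model of Tennenholtz, Mannor and Shalit splits the state into a hidden part and an observed part.

**Definition 1.** In a *Decoupled POMDP*, the state is a pair $(u_i,z_i)\in\mathcal U\times\mathcal Z$, of which $z_i$ is observed. At time $i$, a further observation $o_i\sim Q(\cdot\mid u_i)$ is emitted in a finite set $\mathcal O$. An action $a_i$ then earns $r_i=r(u_i,z_i,a_i)$, and the state moves to $(u_{i+1},z_{i+1})\sim\mathcal P(\cdot\mid u_i,z_i,a_i)$.

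Now $\tau_i=(z_0,o_0,a_0,\dots,z_i,o_i,a_i)$, and $z_{-1}$ is drawn jointly with $(u_0,z_0)$. The behavior policy depends on $(u_i,z_i)$. For the evaluation policy we write $\pi_i=\pi_e^{(i)}(a_i\mid\tau_{i-1},z_i,o_i)$, and $\Pi_e(\tau_t)=\pi_0\cdots\pi_t$ as before.

### 4.1 Policy Evaluation for Decoupled POMDPs

Given sets $K_i\subseteq\mathcal O$ and $J_{i-1}\subseteq\mathcal Z$ of size $|\mathcal U|$, put $D_i=P^b_{(K_i,J_{i-1})}(O_i\mid z_i,a_i,Z_{i-1})$ and

$$
\begin{aligned}
G_0&=D_0^{-1}\,P^b_{K_0}(O_0\mid z_0)\,P^b(z_0),\\
G_i&=D_i^{-1}\,P^b_{(K_i,J_{i-2})}(O_i,z_i,o_{i-1}\mid z_{i-1},a_{i-1},Z_{i-2}),\qquad 1\le i\le t.
\end{aligned}
$$

**Theorem 2 (Decoupled POMDP Evaluation; Tennenholtz, Mannor and Shalit).** *Suppose that $|\mathcal Z|,|\mathcal O|\ge|\mathcal U|$ and that the index sets make $D_i$ invertible for all $i$, $z_i$ and $a_i$. Then*

$$
P^e(r_t)=\sum_{\tau_t\in\mathcal T_t^o}\Pi_e(\tau_t)\,P^b_{J_{t-1}}(r_t,o_t\mid z_t,a_t,Z_{t-1})\,G_tG_{t-1}\cdots G_0 .
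$$

*Proof.* See Appendix A.3. ∎

The original statement also assumes that $z_{i-1}$ and $u_{i+1}$ are independent given $(z_{i+1},a_i,u_i)$, which we do not need. It prints the subscript of the row vector as $K_{t-1}$. That vector is indexed by values of $z_{t-1}$, so we have corrected the subscript to $J_{t-1}$.

## 5 Related Work

**Off-Policy Evaluation (OPE):** The three stages described in the introduction are Lemmas 1, 5 and 2 of Tennenholtz, Mannor and Shalit (2020). Three parallel lemmas handle the decoupled model. Nair and Jiang (2021) condense that proof to four identities and an induction, keeping the same stages, and they weaken the rank assumption.

Bennett and Kallus (2021) recover Theorem 1 from a result for general spaces, whose weights solve conditional moment equations. Shi et al. (2022) and Hong, Qi and Xu (2024) identify the value through bridge functions. These results reach well beyond finite models. To obtain Theorem 1 from them, one must prove the general result, verify its existence or completeness conditions, and then solve the equations in matrix form. The proof here has none of these steps.

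**Hidden Markov Models:** The rank bound we use is classical for a single process. Gilbert (1959) bounded the ranks of tables of sequence probabilities by the number of hidden states, and he derived linear recurrences for those probabilities. Observable operator models (Jaeger 2000) and predictive state representations (Littman, Sutton and Singh 2001) likewise update a vector of observable probabilities.

The shortest alternative proof we know adapts Lemmas 1 and 3 of Hsu, Kakade and Zhang (2012). One factors the observable matrices through the state and proves that the hidden factors are invertible. One then expands $P^e(r_t,\tau_t)$ as a product of hidden operators and telescopes a change of basis. Our argument keeps the factorization and drops the hidden inverses, the hidden product formula and the change of basis.

**Causal Inference:** The static formula is due to Miao, Geng and Tchetgen Tchetgen (2018). The left block column of our equation (1) is the sequential form of their two factorizations, after which they invert the hidden factors. For a binary confounder they also note that their formula is a weighted combination of group outcomes, as in our example. Recovering a missing entry of a low-rank matrix from a linear dependence is standard, and it is used for causal questions by Agarwal et al. (2021), among others.

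What we add is the choice of the last column of (1), which holds the joint probabilities of an entire observable trajectory under the *evaluation* policy. With this column, one dependence both removes the confounding and advances time. To our knowledge, Theorems 1 and 2 have not been proved this way before.

## 6 Conclusion and Future Work

Both evaluation formulas follow from the singularity of a matrix that compares two policies over one step. When $|\mathcal U|>|\mathcal Z|$, this matrix need not be singular. The error in the one-step identity is then its determinant divided by $\det P^b(Z_i\mid a_i,Z_{i-1})$. Controlling how these errors accumulate could give bias bounds for models that are only approximately of low rank.

## Appendix A: Main Results

### A.1 Local Evaluation

Assume the hypotheses of Theorem 1 and fix $\tau_t$. For $0\le i\le t$, put

$$
A_i=P^b(Z_i\mid a_i,Z_{i-1}),\qquad w_i=\pi_i\,A_i^{-1}P^e(Z_i,\tau_{i-1}).
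$$

**Proposition 1.** *Let $y$ be an event that specifies either the next observation $z_{i+1}$ or the reward $r_i$. Then*

$$
P^e(y,\tau_i)=P^b(y,z_i\mid a_i,Z_{i-1})\,w_i .
$$

*Proof.* Let $p(y\mid u,a)$ be the probability that action $a$ in state $u$ produces $y$. It is the same under both policies. Let $f$ be the row vector with entries $f(u)=Q(z_i\mid u)\,p(y\mid u,a_i)$.

- Under $P^b$, given $u_i=u$, the action $a_i$ and the previous observation, the current observation has law $Q(\cdot\mid u)$, because $\pi_b$ does not look at it. The pair $(z_i,y)$ then has probability $f(u)$.
- Under $P^e$, given $u_i=u$ and $\tau_{i-1}$, the current observation has law $Q(\cdot\mid u)$. The triple $(z_i,a_i,y)$ then has probability $\pi_if(u)$.

Summing over $u$ gives

$$
\begin{pmatrix}
A_i & \pi_i\,P^e(Z_i,\tau_{i-1})\\[2pt]
P^b(y,z_i\mid a_i,Z_{i-1}) & P^e(y,\tau_i)
\end{pmatrix}
=
\begin{pmatrix}Q\\ f\end{pmatrix}
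\begin{pmatrix}P^b(U_i\mid a_i,Z_{i-1}) & \ \pi_i\,P^e(U_i,\tau_{i-1})\end{pmatrix}.
\tag{1}
$$

The right side has rank at most $|\mathcal U|\le|\mathcal Z|$. On the left, the first $|\mathcal Z|$ columns are linearly independent because $A_i$ is invertible. Hence the last column is a linear combination of them. The top rows force the coefficient vector to be $w_i$, and the bottom row is the claim. ∎

### A.2 Proof of Theorem 1

Letting $y$ range over the values of $z_{i+1}$ in Proposition 1 gives

$$
P^e(Z_{i+1},\tau_i)=P^b(Z_{i+1},z_i\mid a_i,Z_{i-1})\,w_i .
$$

For $i<t$, multiply by $\pi_{i+1}A_{i+1}^{-1}$ to get $w_{i+1}=\pi_{i+1}W_{i+1}w_i$. Since $P^e(Z_0)=P^b(Z_0)$, we also have $w_0=\pi_0W_0$. Hence $w_t=\Pi_e(\tau_t)\,W_t\cdots W_0$. Now apply Proposition 1 at time $t$ with $y=r_t$, and sum over $\tau_t$. ∎

### A.3 Proof of Theorem 2

Fix $\tau_t$ and put $w_i=\pi_i\,D_i^{-1}P^e_{K_i}(O_i,z_i,\tau_{i-1})$. Let $y$ specify either $(z_{i+1},o_{i+1})$ or $r_i$. Let $f(u)=Q(o_i\mid u)\,p(y\mid u,z_i,a_i)$, where $p$ is the probability that action $a_i$ in state $(u,z_i)$ produces $y$. Let $Q_{K_i}$ consist of the rows of $Q$ in $K_i$.

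Condition on the state being $(u,z_i)$, and also on $(a_i,z_{i-1})$ under $P^b$ or on $\tau_{i-1}$ under $P^e$. In both cases the emitted observation has law $Q(\cdot\mid u)$. In the first case $(o_i,y)$ has probability $f(u)$, and in the second $(o_i,a_i,y)$ has probability $\pi_if(u)$. Summing over $u$ gives

$$
\begin{pmatrix}
D_i & \pi_i\,P^e_{K_i}(O_i,z_i,\tau_{i-1})\\[2pt]
P^b_{J_{i-1}}(y,o_i\mid z_i,a_i,Z_{i-1}) & P^e(y,\tau_i)
\end{pmatrix}
=
\begin{pmatrix}Q_{K_i}\\ f\end{pmatrix}
\begin{pmatrix}P^b_{(\mathcal U,J_{i-1})}(U_i\mid z_i,a_i,Z_{i-1}) & \ \pi_i\,P^e(U_i,z_i,\tau_{i-1})\end{pmatrix}.
$$

The rank is at most $|\mathcal U|$, and $D_i$ is invertible of size $|\mathcal U|$. So the last column is the combination of the others with coefficients $w_i$, and

$$
P^e(y,\tau_i)=P^b_{J_{i-1}}(y,o_i\mid z_i,a_i,Z_{i-1})\,w_i .
\tag{2}
$$

For $i<t$, let $y$ range over the pairs $(z_{i+1},o)$ with $o\in K_{i+1}$, and multiply by $\pi_{i+1}D_{i+1}^{-1}$. This gives $w_{i+1}=\pi_{i+1}G_{i+1}w_i$. The law of $(z_0,o_0)$ does not depend on the policy, so $w_0=\pi_0G_0$. Hence $w_t=\Pi_e(\tau_t)\,G_t\cdots G_0$. Apply (2) at time $t$ with $y=r_t$, and sum over $\tau_t$. ∎

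### A.4 Larger Observation Spaces

This remark is not needed for either theorem. In the POMDP of Section 2, let $x_i$ be any function of $(z_{-1},\tau_{i-1})$. Replace every $P^b(\,\cdot\mid a_i,Z_{i-1})$ by the joint probabilities $P^b(\,\cdot\,,a_i,X_i)$, with columns indexed by $x_i$. Equation (1) holds for the same reasons as before. Assume only that each new $A_i$ has rank $|\mathcal U|$.

Then $A_i$, the left block column of (1), and the whole matrix all have rank $|\mathcal U|$. Because the last two ranks agree, the last column is a combination of the others. Because the first two agree, the bottom row of the left block is a combination of the rows of $A_i$. So the system $A_iw=\pi_iP^e(Z_i,\tau_{i-1})$ is solvable, and every solution satisfies the bottom row too.

Proposition 1 therefore holds with $A_i^{-1}$ replaced by any matrix $A_i^-$ satisfying $A_iA_i^-A_i=A_i$, and Appendix A.2 applies unchanged. One such matrix is $(MA_i)^+M$, where $^+$ is the Moore–Penrose inverse and $M$ is any matrix with $\operatorname{rank}(MA_i)=|\mathcal U|$. Taking $x_i$ to be the previous observation or the previous history then gives Theorems 2 and 3 of Nair and Jiang (2021).
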